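# A Short Proof that Complete-Extension Probabilities Are Fixed-Parameter Tractable in Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Popescu and Wallner (2024) showed that, in a probabilistic argumentation framework with independent arguments and attacks, computing the probability that a given set is a complete extension is fixed-parameter tractable in the tree-width. Their dynamic program tracks subframeworks, labelings and witnesses. We give a short proof that tracks none of these. The probability is written as a sum of products with three states per argument, one of which carries a negative weight, and the arguments are then summed out one at a time. For rational probabilities and a given tree-decomposition of width $k$, this takes time $3^k$ times a polynomial in the input size. A known lower bound implies that the base 3 is optimal under the counting strong exponential time hypothesis (#SETH).

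## 1 Introduction

Abstract argumentation (Dung 1995) studies which sets of arguments can be accepted together in a directed graph of attacks. When the graph itself is in doubt, the constellation approach (Li, Oren, and Norman 2011) makes it random: arguments and attacks occur independently with prescribed probabilities. One then asks how likely a given set $S$ is to be an extension.

The answer has a closed form for the admissible and stable semantics. For the complete semantics, computing it is $\mathrm{FP}^{\#\mathrm P}$-complete (Fazzinga, Flesca, and Parisi 2013). The main algorithmic theorem of Popescu and Wallner (2024, Theorem 6) is that this hard case is fixed-parameter tractable in the tree-width. Their algorithm runs over a nice tree-decomposition. Each table row holds a subframework of the current bag, a labeling of it, and witnesses for the labels. Correctness rests on an invariant about partially complete labelings, which must be maintained at introduction, forget and join nodes.

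Most of this bookkeeping can be avoided. Once the set of undecided arguments is fixed, completeness of $S$ is a conjunction of independent events. Only one kind of event involves several arguments outside $S$, namely that an undecided argument has an undecided attacker. Its probability is one minus a product, and multiplying out leaves one factor per argument and one per attack.

The paper contributes the following.

- We reprove the theorem of Popescu and Wallner in full, allowing uncertain arguments, uncertain attacks and self-attacks. The only external result used is that a tree-decomposition can be found.
- The proof gives a stronger bound. Given a decomposition of width $k$ of the graph *with $S$ deleted*, it uses $O(3^k)$ arithmetic operations per argument and attack.
- We deduce from a theorem of Focke et al. (2023) that the base 3 cannot be lowered unless #SETH fails.

The main proof is in Sections 4 and 5. An appendix gives short proofs, by standard reductions, of the three counting theorems of Popescu and Wallner.

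## 2 Background

We fix notation for argumentation frameworks, their probabilistic version, and tree-decompositions.

**Definition 1.** An *argumentation framework* (AF) is a finite directed graph $(A,R)$. Its vertices are *arguments* and its arcs are *attacks*. A set *attacks* $a$ if one of its members does, and it *defends* $a$ if it attacks every attacker of $a$.

**Definition 2.** A set $S\subseteq A$ is *conflict-free* if it attacks none of its members. A conflict-free set is

- *admissible* if it defends all its members,
- *complete* if the arguments it defends are exactly its members, and
- *stable* if it attacks all other arguments.

The *grounded* extension is the least complete set. An argument is *accepted* under a semantics if some extension of that kind contains it.

Stable sets are complete, and complete sets are admissible.

**Definition 3.** A *probabilistic AF* (PAF) is a triple $F=(A,R,P)$, where $(A,R)$ is an AF and $P:A\cup R\to[0,1]$ takes rational values, written in binary. Toss an independent coin for every $x\in A\cup R$, which succeeds with probability $P(x)$. The *random subframework* $F'$ consists of the successful arguments, called *present*, and the successful attacks between them. We write $P^{\mathit{ext}}_{\mathit{com}}(S)$ for the probability that $S$ is a complete extension of $F'$.

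Coins of attacks with an absent endpoint do not affect $F'$. Hence this is the usual independent ("IND") distribution used by Popescu and Wallner.

**Example 1.** Let $A=\{s,a,b\}$, with $P(s)=P(a)=1$ and $P(b)=0.8$. Let the attacks be $(s,a)$, $(a,s)$, $(a,b)$, $(b,a)$, with probabilities $0.5$, $0.4$, $0.9$, $0.7$. We will compute $P^{\mathit{ext}}_{\mathit{com}}(\{s\})$.

**Tree-decompositions.** Let $G$ be the undirected graph underlying $(A,R)$. A *tree-decomposition* of a graph is a rooted tree with a *bag* $B_t$ of vertices at each node $t$, subject to two conditions:

- the nodes whose bags contain a given vertex form a nonempty subtree;
- the endpoints of each edge lie together in some bag.

Its *width* is the largest bag size minus one, and the *tree-width* is the least possible width. We write $\mathrm{top}(a)$ for the node closest to the root whose bag contains $a$. It lies on the path to the root from every node whose bag contains $a$.

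For a graph of tree-width $k$, a decomposition of width $k$ can be found in time $h(k)$ times the size of the graph, with $h$ computable (Bodlaender 1996).

## 3 Complexity Results

We first recall the hardness results that motivate a parameterized algorithm. All counts range over the subframeworks that have positive probability.

**Theorem 1** (Popescu and Wallner 2024, Theorems 3–5)**.**

1. *Counting the subframeworks in which a given set is complete is $\#\mathrm P$-complete under Turing reductions.*
2. *Counting the subframeworks in which a given argument is accepted is $\#{\cdot}\mathrm{NP}$-complete under parsimonious reductions, for the admissible, complete and stable semantics.*
3. *For acyclic PAFs, the problem in item 2 is $\#\mathrm P$-complete under parsimonious reductions, for these semantics and the grounded one.*

This is proved in the appendix and is not used elsewhere. Our main subject is the next theorem, whose last sentence is Theorem 6 of Popescu and Wallner.

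**Theorem 2.** *Given a PAF $F=(A,R,P)$, a set $S\subseteq A$, and a tree-decomposition of $G-S$ of width $k$, one can compute $P^{\mathit{ext}}_{\mathit{com}}(S)$ exactly with $O(3^k(|A|+|R|))$ arithmetic operations. The running time is $3^k n^{O(1)}$, where $n$ is the input length.*

*In particular, computing $P^{\mathit{ext}}_{\mathit{com}}(S)$ from $F$ and $S$ alone is fixed-parameter tractable in the tree-width of $G$.*

## 4 Rewriting the Probability

Fix $F$ and $S$, and let $V=A\setminus S$. For $X,Y\subseteq A$, let

$$q(X,Y)=\prod_{r\in R\cap(X\times Y)}(1-P(r))$$

be the probability that the coins of all attacks from $X$ to $Y$ fail. We omit the braces around singletons. Put

$$c=q(S,S)\prod_{s\in S}P(s),\qquad u_a=P(a)\,q(S,a),\qquad v_a=u_a\,q(a,S)\qquad(a\in V).$$

**Proposition 3.** *We have*

$$P^{\mathit{ext}}_{\mathit{com}}(S)=c\sum_{U\subseteq V}\ \prod_{a\in V\setminus U}(1-u_a)\ \prod_{a\in U}v_a\bigl(1-q(U,a)\bigr).\tag{1}$$

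*Proof.* Suppose that $S$ is present and conflict-free in $F'$. Let $U$ be the set of *undecided* arguments, that is, the present arguments of $V$ that $S$ does not attack. The arguments of $F'$ not attacked by $S$ are then those of $S\cup U$. So $S$ defends an argument iff that argument has no attacker in $S\cup U$.

In particular, $S$ defends none of the arguments it attacks, and it defends a member of $S\cup U$ iff that member has no attacker in $U$. Thus $S$ is complete iff no member of $S$ has an attacker in $U$ and every member of $U$ has one.

For a fixed $U\subseteq V$, the event "$S$ is complete and the undecided set is $U$" is therefore the conjunction of the following events.

| | Event | Probability |
|---|---|---|
| (a) | All arguments of $S$ succeed and all attacks within $S$ fail. | $c$ |
| (b) | For $a\in V\setminus U$: either $a$ fails or some attack from $S$ to $a$ succeeds. | $1-u_a$ |
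| (c) | For $a\in U$: $a$ succeeds and all attacks between $a$ and $S$, in both directions, fail. | $v_a$ |
| (d) | For $a\in U$: some attack from $U$ to $a$ succeeds. | $1-q(U,a)$ |

These events, over all the indicated $a$, depend on pairwise disjoint sets of coins. Multiply their probabilities and sum over $U$. ∎

**Example 2.** In Example 1, with $S=\{s\}$, we have $c=1$, $u_a=0.5$, $v_a=0.3$ and $u_b=v_b=0.8$. The sets $U=\{a\}$ and $U=\{b\}$ contribute zero. The sets $\emptyset$ and $\{a,b\}$ give
$$0.5\cdot0.2+(0.3\cdot0.7)(0.8\cdot0.9)=0.2512.$$

The term $1-q(U,a)$ depends on all attackers of $a$ at once, and these need not share a bag. We remove this obstacle by multiplying out.

A *factor* is a rational-valued function of a map $L:V\to\{0,+,-\}$ that depends only on the values of $L$ on a designated set, its *scope*. For each $a\in V$ and each attack $(b,a)\in R_V:=R\cap(V\times V)$, define factors with scopes $\{a\}$ and $\{a,b\}$ by

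$$f_a(L)=\begin{cases}1-u_a&\text{if }L(a)=0,\\ v_a&\text{if }L(a)=+,\\ -v_a&\text{if }L(a)=-,\end{cases}
\qquad
f_{ba}(L)=\begin{cases}q(b,a)&\text{if }L(b)\ne0\text{ and }L(a)=-,\\ 1&\text{otherwise.}\end{cases}$$

Self-attacks are covered by the case $b=a$.

**Proposition 4.** *We have*

$$P^{\mathit{ext}}_{\mathit{com}}(S)=c\sum_{L:V\to\{0,+,-\}}\ \prod_{a\in V}f_a(L)\prod_{(b,a)\in R_V}f_{ba}(L).\tag{2}$$

*Proof.* By distributivity,

$$\prod_{a\in U}v_a\bigl(1-q(U,a)\bigr)=\sum_{N\subseteq U}\ \prod_{a\in U\setminus N}v_a\ \prod_{a\in N}(-v_a)\cdot q(U,N).$$

Substitute this into (1). The pairs $N\subseteq U\subseteq V$ correspond bijectively to the maps $L$, by giving the value $0$ to $V\setminus U$, the value $+$ to $U\setminus N$, and the value $-$ to $N$. Under this correspondence, $q(U,N)$ is the product of the $f_{ba}(L)$, and the remaining terms are the $f_a(L)$. ∎

## 5 Elimination Algorithm

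We evaluate (2) by ordinary variable elimination. Each factor is stored as a table indexed by the assignments to its scope.

> **Algorithm 1.** *Input:* $F$, $S$, and a tree-decomposition of $G-S$.
>
> 1. Let $\Phi$ be the list of all factors $f_a$ and $f_{ba}$.
> 2. For each $a\in V$, in order of non-increasing depth of $\mathrm{top}(a)$: multiply the factors in $\Phi$ whose scope contains $a$, sum the product over the three values of $L(a)$, and replace those factors by the result. Its scope is the union of their scopes, without $a$.
> 3. Return $c$ times the product of the remaining factors, which are constants.

**Example 3.** Continuing Example 2, eliminate $b$ first. This replaces $f_b$, $f_{ab}$, $f_{ba}$ by one factor whose values at $L(a)=0,+,-$ are $0.2$, $0.92$, $0.416$. Eliminating $a$ then gives
$$0.5\cdot0.2+0.3\cdot0.92-0.3\cdot0.416=0.2512.$$

*Proof of Theorem 2.*

**Correctness.** Consider the sum of $\prod_{f\in\Phi}f$ over all assignments to the arguments not yet eliminated. Initially it is the sum in (2). Eliminating $a$ does not change it, because factors without $a$ in their scope can be pulled out of the sum over $L(a)$. So the algorithm returns $P^{\mathit{ext}}_{\mathit{com}}(S)$.

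**Table size.** We show that every scope lies in a bag. This holds initially, by the definition of a tree-decomposition.

Suppose that $a$ is about to be eliminated and that $b$ shares a scope with $a$. Then $a,b\in B_t$ for some $t$, so $\mathrm{top}(a)$ and $\mathrm{top}(b)$ both lie on the path from $t$ to the root. Since $b$ has not been eliminated, $\mathrm{top}(b)$ is no deeper than $\mathrm{top}(a)$. Hence $\mathrm{top}(a)$ lies between $t$ and $\mathrm{top}(b)$, which gives $b\in B_{\mathrm{top}(a)}$.

The product formed in this step therefore has its scope in $B_{\mathrm{top}(a)}$, and so does the new factor. In particular, every table has at most $3^{k+1}$ entries.

**Running time.** The numbers $c,u_a,v_a$ take $O(|A|+|R|)$ operations. At most $2|V|+|R|$ factors are ever placed in $\Phi$. Each is multiplied into a product once, at a cost of $O(3^k)$ operations. This gives the stated operation count.

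To bound the length of the numbers, let $D$ be the product of the denominators of the input probabilities. Each $P(x)$ enters just one of $c$, the $f_a$ and the $f_{ba}$, with degree at most one. A product of values of distinct members of this list is thus a multiple of $1/D$ in $[-1,1]$. Every number formed in steps 2 and 3 is a sum of at most $3^{|V|}$ such products, so it has $O(|V|+\log D)$ bits. The time is therefore $3^kn^{O(1)}$.

If no decomposition is supplied, compute one of minimum width for $G$ by Bodlaender's algorithm and delete $S$ from its bags. ∎

## 6 Extensions

**Other semantics and prescribed labels.** For admissibility, omit the events (d) in the proof of Proposition 3. The sum then collapses to $c\prod_{a\in V}(1-u_a+v_a)$. For stability, keep only $U=\emptyset$, which gives $c\prod_{a\in V}(1-u_a)$. This recovers the polynomial-time cases of Fazzinga, Flesca, and Parisi (2013).

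Popescu and Wallner also allow labels to be prescribed outside $S$. Here this changes only the table of $f_a$. To require that $a$ be undecided, use the values $(0,v_a,-v_a)$. To require that $a$ be present and attacked by $S$, use $(P(a)-u_a,0,0)$.

**Optimality.** Call a vertex set *isolate-free* if each of its members has a neighbour in it. Focke et al. (2023, Theorem 1.4) prove lower bounds for counting $(\sigma,\rho)$-sets. Their case $\sigma=\{1,2,\dots\}$, $\rho=\{0,1,\dots\}$ reads as follows: unless #SETH fails, there is no $\varepsilon>0$ for which the isolate-free sets of a graph, given with a path decomposition of width $k$, can be counted in time $(3-\varepsilon)^kn^{O(1)}$.

**Proposition 5.** *Unless #SETH fails, the running time in Theorem 2 cannot be improved to $(3-\varepsilon)^kn^{O(1)}$ for any $\varepsilon>0$, even when $S=\emptyset$ and all attacks are certain.*

*Proof.* Turn each vertex of a graph into an argument of probability $1/2$, and each edge into two opposite attacks of probability 1. The empty set is complete iff every present argument is attacked, that is, iff the present arguments form an isolate-free set. The number of isolate-free sets is thus $2^{|A|}P^{\mathit{ext}}_{\mathit{com}}(\emptyset)$. The underlying graph is unchanged, so the given decomposition still applies. ∎

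## 7 Discussion

The proof consists of an independence argument, one expansion of a product, and variable elimination. In the algorithm of Popescu and Wallner (2024), rows record which attacks of a bag are present, and a bag can have $2^{\Theta(k^2)}$ subframeworks. Here the attacks are averaged out in (1) before the decomposition is used. Their witnesses record whether a required attacker has been seen, a task that the negative weight takes over. Their join step divides out the probability shared by two branches. We need no such correction, since each factor is used once.

The ingredients have precedents. For PAFs with certain attacks, Liao, Xu, and Huang (2016, Proposition 3) characterize completeness by the condition that each remaining argument is attacked by a remaining argument. Our Proposition 3 builds on that characterization, with uncertain attacks averaged out as in the closed forms of Fazzinga, Flesca, and Parisi (2013). The term $1-q(U,a)$ is a noisy-OR, and factorizing it with negative entries is a known device for Bayesian networks (Takikawa and D'Ambrosio 1999; Díez and Galán 2003). A related change of states is used for domination problems by van Rooij, Bodlaender, and Rossmanith (2009). Variable elimination is classical (Bertelè and Brioschi 1972; Dechter 1999). Our contribution is to combine these into identity (2) and the resulting proof.

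We have not implemented the algorithm. Since (2) involves cancellation, exact arithmetic is advisable. The method does not directly give acceptance probabilities, because one subframework may have several extensions containing the queried argument.

## Appendix: Proof of Theorem 1

We claim no novelty for these reductions. The second adapts the standard translation of formulas into AFs (Dimopoulos and Torres 1996). Encoding a truth value by the presence of an unattacked argument is also known; see, e.g., Zaninotto et al. (2026, Proposition 3). In both constructions all attacks have probability 1, as do all arguments for which no other value is given.

**Item 1.** Completeness of a set can be checked in polynomial time, which gives membership. Counting the models of a monotone 2-CNF is $\#\mathrm P$-hard under Turing reductions (Valiant 1979).

Given such a formula, take a self-attacking argument of probability $1/2$ for each variable. Take also an argument for each clause, attacked by the variables of that clause. Subframeworks correspond bijectively to assignments, with "present" read as "true". The empty set is complete iff every present argument is attacked, that is, iff every clause contains a true variable.

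**Item 2.** The class $\#{\cdot}\mathrm{NP}$ consists of the problems of counting polynomially bounded witnesses whose validity is an NP predicate. Acceptance in a given subframework is in NP, which gives membership.

For hardness, we use the problem of counting the assignments to $X$ that extend to a model of a CNF $\varphi(X,Y)$. It is $\#{\cdot}\mathrm{NP}$-complete under parsimonious reductions (Durand, Hermann, and Kolaitis 2005).

Take an argument for each literal over $X\cup Y$, one for each clause, and a further argument $g$. The positive literals $x\in X$ have probability $1/2$. The attacks are as follows:

- each variable $z\in X\cup Y$ attacks $\bar z$;
- for $y\in Y$, the literal $\bar y$ also attacks $y$;
- each literal attacks the clauses containing it;
- each clause attacks $g$.

Subframeworks correspond bijectively to assignments $\alpha$ to $X$, again with "present" read as "true".

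Suppose that $\alpha$ extends to a model. The true literals together with $g$ form a conflict-free set that attacks every clause and every present false literal. This set is stable, and hence complete and admissible.

Conversely, let $E$ be an admissible set containing $g$. To defend $g$, it must contain a literal of every clause. Being conflict-free, it contains no complementary literals. Its literals also agree with $\alpha$. Indeed, $x\in E$ requires $x$ to be present, and $\bar x\in E$ requires $x$ to be absent, since $E$ cannot defend against an unattacked $x$. Thus $\alpha$ extends to a model.

Under each of the three semantics, then, $g$ is accepted in exactly the subframeworks to be counted.

**Item 3.** An acyclic AF has exactly one complete extension, which is grounded and stable, and every admissible set lies in a complete one (Dung 1995). The four notions of acceptance therefore coincide on acyclic AFs. They can be decided in polynomial time by computing the grounded extension, which gives membership.

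For $Y=\emptyset$, the construction of item 2 is acyclic. It is then a parsimonious reduction from #SAT, which is $\#\mathrm P$-complete under parsimonious reductions. ∎

## References

Bertelè, U., and Brioschi, F. 1972. *Nonserial Dynamic Programming*. Academic Press.

Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6):1305–1317.

Dechter, R. 1999. Bucket elimination: A unifying framework for reasoning. *Artif. Intell.* 113:41–85.

Díez, F. J., and Galán, S. F. 2003. Efficient computation for the noisy MAX. *Int. J. Intell. Syst.* 18:165–177.

Dimopoulos, Y., and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.* 170:209–244.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77(2):321–357.

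Durand, A.; Hermann, M.; and Kolaitis, P. G. 2005. Subtractive reductions and complete problems for counting complexity classes. *Theor. Comput. Sci.* 340(3):496–513.

Fazzinga, B.; Flesca, S.; and Parisi, F. 2013. On the complexity of probabilistic abstract argumentation. In *Proc. IJCAI*, 898–904.

Focke, J.; Marx, D.; Mc Inerney, F.; Neuen, D.; Sankar, G. S.; Schepper, P.; and Wellnitz, P. 2023. Tight complexity bounds for counting generalized dominating sets in bounded-treewidth graphs. Part II: Hardness results. arXiv:2306.03640.

Li, H.; Oren, N.; and Norman, T. J. 2011. Probabilistic argumentation frameworks. In *Proc. TAFA*, 1–16.

Liao, B.; Xu, K.; and Huang, H. 2016. Formulating semantics of probabilistic argumentation by characterizing subgraphs: Theory and empirical results. arXiv:1608.00302.

Popescu, A., and Wallner, J. P. 2024. Advancing algorithmic approaches to probabilistic argumentation under the constellation approach. In *Proc. KR*. arXiv:2407.05058.

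Takikawa, M., and D'Ambrosio, B. 1999. Multiplicative factorization of noisy-max. In *Proc. UAI*, 622–630.

Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3):410–421.

van Rooij, J. M. M.; Bodlaender, H. L.; and Rossmanith, P. 2009. Dynamic programming on tree decompositions using generalised fast subset convolution. In *Proc. ESA*, 566–577.

Zaninotto, A.; Oren, N.; Yun, B.; and Vesic, S. 2026. From probabilistic argumentation to three-valued weighted gradual semantics. arXiv:2612.22509.
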